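# On the number of local upper bounds needed for enclosures in global multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The branch-and-bound framework of Eichfelder, Kirst, Meng and Stein bounds the nondominated set from above by the local upper bounds of finitely many attainable points. We determine how many local upper bounds an enclosure of width less than $\varepsilon$ needs when these points are chosen in the best possible way. For a fixed number $m\ge4$ of objectives and image sets in the unit cube, the worst case is $\Theta(\varepsilon^{-(m-2)\lfloor m/2\rfloor})$, whereas $O(\varepsilon^{-(m-1)})$ upper bounds suffice if attainability is given up. A gap persists for problems which do not depend on $\varepsilon$. For even $m$ we obtain a real analytic problem with exponent at least $m^2/16$, and for infinitely many $m$ a polynomial problem with exponent at least $(m/2)^{1.05}$. All these examples have disconnected feasible sets.

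**Keywords** Multiobjective optimization · Global optimization · Enclosure · Local upper bounds · Complexity

## 1 Introduction

We study the size of enclosures for the nondominated set $Y_N$ of

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\ x\in X. \tag{MOP}$$

Here $f:\mathbb R^n\to\mathbb R^m$ with $m\ge2$ and $g$ are continuous, $X$ is a box, and the feasible set $M$ is nonempty. The points of $Y=f(M)$ are called attainable.

The branch-and-bound method of Eichfelder, Kirst, Meng and Stein [4] maintains a finite provisional nondominated set $\mathcal F\subseteq Y$. It encloses $Y_N$ between a lower bounding set and the set $\operatorname{lub}(\mathcal F)$ of local upper bounds, and it stops when the enclosure has width less than $\varepsilon$. A mixed-integer extension is given in [5], and recent accounts of the underlying concepts are [3,13]. In [4] the number of local upper bounds is reported to become very large, and an effort exponential in $m$ is anticipated. We ask how much of this could be avoided by finding better feasible points.

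The known estimates are of two kinds. On the one hand, $N$ points have $O(N^{\lfloor m/2\rfloor})$ local upper bounds, and this order is attained [1,8,9] (see also [2] for $m=3$). On the other hand, $O(\varepsilon^{-(m-1)})$ attainable points selected by a grid approximate $Y_N$ to accuracy $\varepsilon$ [10,11]. Together with a volume argument, this places the worst-case exponent of $1/\varepsilon$ between $m-1$ and $(m-1)\lfloor m/2\rfloor$. These values agree for $m\le3$. For $m\ge4$ we are not aware of an improvement of either one. In particular, the extremal examples for prescribed point sets leave open whether an algorithm can always avoid such sets.

We show that, for $m\ge4$ and $Y\subseteq[0,1]^m$, the exact exponent is $(m-2)\lfloor m/2\rfloor$ (Theorem 4.3 and Table 1). The lower bound concerns every set of attainable points with which the method may stop. It is therefore unaffected by the branching rule, the node selection, the lower bounding technique and the search for feasible points. Up to a factor which tends to zero arbitrarily slowly, it is attained by a single problem with $C^\infty$ data.

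**Table 1** Worst-case exponents of $1/\varepsilon$ in the number of upper bounds

| $m$ | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Arbitrary upper bounding sets | 3 | 4 | 5 | 7 | 9 |
| Best attainable $\mathcal F$ (Theorem 4.3) | 4 | 6 | 12 | 24 | 40 |
| Estimate from [1,9,11] | 6 | 8 | 15 | 28 | 45 |

More regular data do not restore the exponent $m-1$. For every even $m$ there is a real analytic problem with exponent at least $\lfloor(m+2)^2/16\rfloor$ (Theorem 5.3). For $m=2\cdot8^k$, every exponent below $9^k$ is forced by some polynomial problem (Theorem 5.6). Our examples have disconnected feasible sets, and they rely on the points of $\mathcal F$ being exactly attainable.

The paper proceeds as follows. Section 2 defines the quantity under study. Sections 3 and 4 prove the matching upper and lower bounds, and Sect. 5 treats analytic and polynomial problems. Section 6 shows that rounding $\mathcal F$ removes the gap, and Sect. 7 contains final remarks.

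## 2 Preliminaries

Throughout, $r=\lfloor m/2\rfloor$ and $[m]=\{1,\dots,m\}$. We write $e$ for the all ones vector and $e_i$ for the unit vectors. Inequalities, rounding and the maximum $y\vee y'$ are componentwise, and $y_I$ is the subvector with index set $I$. We use the maximum norm and binary logarithms. A subset of $A$ is $\delta$-dense in $A$ if every point of $A$ is within distance $\delta$ of it. Implied constants depend only on $m$, unless a fixed problem is considered.

### 2.1 Local upper bounds and enclosures

Let $Z=[\underline z,\overline z]$ be a box with $Y\subseteq\operatorname{int}Z$, and let $\mathcal F\subseteq\operatorname{int}Z$ be finite. We call $z\in Z$ *free* if no $q\in\mathcal F$ satisfies $q<z$. By [9, Proposition 2.6], $\operatorname{lub}(\mathcal F)$ is the set of maximal free points. The set $\mathcal F$ is *stable* if its elements are pairwise incomparable. Deleting dominated elements of $\mathcal F$ does not change the free points.

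By compactness, every free point lies below a local upper bound. If $p\in\operatorname{lub}(\mathcal F)$ and $p_j<\overline z_j$, then any small increase of $p_j$ gives a point which is not free. Hence there is a *defining point* $u^j\in\mathcal F$ with

$$u^j_j=p_j,\qquad u^j_i<p_i\quad\text{for all } i\ne j. \tag{1}$$

A lower bounding set is a compact set $LB$ with $Y_N\subseteq LB+\mathbb R^m_+$. Since $Y$ is compact, this implies $Y\subseteq LB+\mathbb R^m_+$. An upper bounding set is a compact set $UB$ with $Y_N\subseteq UB-\mathbb R^m_+$. By [4, Lemma 3.2], the enclosure $(LB+\mathbb R^m_+)\cap(UB-\mathbb R^m_+)$ has the width

$$w(LB,UB)=\max\{s(a,p)\mid a\in LB,\ p\in UB,\ a\le p\},\qquad s(a,p)=\min_j\,(p_j-a_j).$$

### 2.2 Certificates

**Definition 2.1** An *$\varepsilon$-certificate* is a pair of a lower bounding set $LB$ and a finite stable set $\mathcal F\subseteq Y$ with $w(LB,\operatorname{lub}(\mathcal F))<\varepsilon$. We denote the smallest value of $|\operatorname{lub}(\mathcal F)|$ among all $\varepsilon$-certificates by $\lambda(\varepsilon)$.

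Upon termination, Algorithm 1 of [4] holds an $\varepsilon$-certificate and stores $\operatorname{lub}(\mathcal F)$. Thus $\lambda(\varepsilon)$ bounds its time and memory from below. Moreover, for $\mathcal F\neq\emptyset$ every local upper bound lies above a defining point and is therefore a maximal element of the enclosure. Any description of this enclosure as a union of boxes consequently needs at least $\lambda(\varepsilon)$ boxes.

The next lemma removes $LB$ from consideration. General relations of this type between the width and the $\varepsilon$-indicator are given in [13].

**Lemma 2.2** *Let $\mathcal F\subseteq Y$ be finite and stable.*

*(a) If $Y+\varepsilon e\subseteq Z$ and $(LB,\mathcal F)$ is an $\varepsilon$-certificate, then for each $y\in Y$ some $q\in\mathcal F$ satisfies $q<y+\varepsilon e$.*

*(b) If $0<\delta<\varepsilon$ and for each $y\in Y$ some $q\in\mathcal F$ satisfies $q\le y+\delta e$, then $(\mathcal F-\delta e,\mathcal F)$ is an $\varepsilon$-certificate.*

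*Proof* If (a) failed for $y$, then $y+\varepsilon e$ would be free. There would be $a\in LB$ and $p\in\operatorname{lub}(\mathcal F)$ with $a\le y$ and $y+\varepsilon e\le p$, so that $s(a,p)\ge\varepsilon$. In (b), $\mathcal F-\delta e$ is a lower bounding set, and $q\not<p$ yields $s(q-\delta e,p)\le\delta$ for all $q\in\mathcal F$ and $p\in\operatorname{lub}(\mathcal F)$. □

The condition $Y+\varepsilon e\subseteq Z$ holds for all sufficiently small $\varepsilon$, whichever $Z$ is chosen.

**Lemma 2.3** *If $A\subseteq\{0,\dots,K-1\}^d$ contains no two points with $a<a'$, then $|A|\le dK^{d-1}$.*

*Proof* The map $a\mapsto a-(\min_j a_j)e$ is injective on $A$, and its values are grid points with a zero entry. □

## 3 Upper bounding the number of local upper bounds

For $K\in\mathbb N$ we call $\mathcal F\subseteq[0,K)^m\cap\operatorname{int}Z$ *grid stable* if $\lfloor q\rfloor\not\le\lfloor q'\rfloor$ holds for all distinct $q,q'\in\mathcal F$. Such sets arise from the grid selections in [10,11]. We show that they have fewer local upper bounds than their possible cardinality suggests. In spirit this resembles Erickson's bound for Delaunay triangulations of point sets of small spread in $\mathbb R^3$ [6].

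Suppose that the integer parts of $m-d$ coordinates are prescribed, where $1\le d\le m$. The points of a grid stable set which comply have distinct and incomparable integer parts in the other $d$ coordinates. By Lemma 2.3,

$$\text{at most } dK^{d-1}\text{ points of }\mathcal F\text{ comply}. \tag{2}$$

In particular, $|\mathcal F|=O(K^{m-1})$. We say that $\mathcal F$ is in *general position* if $q_j\ne q'_j$ for all distinct $q,q'\in\mathcal F$ and all $j$. Two distinct points $q,q'\in\mathcal F$ are *neighbors* if $q\vee q'$ is free.

### 3.1 Counting neighbors

**Lemma 3.1** *In a grid stable set in general position, every point has $O(K^{m-2})$ neighbors.*

*Proof* Fix $q\in\mathcal F$ and a partition $[m]=I\cup J$, and consider the neighbors $q'$ with $q'_I<q_I$ and $q'_J>q_J$. By stability we may assume that $I$ and $J$ are nonempty. If two such neighbors satisfied $\lfloor q''_J\rfloor<\lfloor q'_J\rfloor$, we would obtain $q''<q\vee q'$, which is impossible. By Lemma 2.3, $\lfloor q'_J\rfloor$ thus takes $O(K^{|J|-1})$ values. By (2), each value belongs to $O(K^{|I|-1})$ points. □

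This gives $O(K^{2m-3})$ pairs of neighbors. For the sharp result we must save another factor $K$.

**Lemma 3.2** *For $m\ge3$, a grid stable set in general position has $O(K^{2m-4})$ pairs of neighbors.*

*Proof* Fix a partition $[m]=I\cup J$ into nonempty sets. We count the pairs $(q,q')$ of neighbors with $q_I>q'_I$ and $q_J<q'_J$.

If $I=\{i\}$, then $q$ minimizes $y_i$ among all $y\in\mathcal F$ with $y_J<q'_J$, because $q\vee q'$ is free. Hence $q'$ determines $q$, and there are at most $|\mathcal F|=O(K^{2m-4})$ pairs. The case $|J|=1$ is symmetric.

Let $|I|,|J|\ge2$. Write $\lfloor q_I\rfloor=\alpha+\sigma e$ and $\lfloor q'_J\rfloor=\beta+\tau e$, where $\sigma$ and $\tau$ are the smallest entries of these two vectors. Both $\alpha$ and $\beta$ have a zero entry, so there are $O(K^{m-2})$ choices for $(\alpha,\beta)$. It suffices to show that each choice belongs to $O(K^{m-2})$ pairs.

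Fix $(\alpha,\beta)$ and define $h:\mathcal F\to\{0,\dots,K-1\}^2$ by

$$h(y)=\Big(\max_{i\in I}\,(\lfloor y_i\rfloor-\alpha_i),\ \max_{j\in J}\,(\lfloor y_j\rfloor-\beta_j)\Big).$$

Let $W$ consist of those points of $h(\mathcal F)$ which are not strictly larger than any point of $h(\mathcal F)$. Lemma 2.3 gives $|W|\le2K$.

A pair belonging to $(\alpha,\beta)$ satisfies $h(q)\le(\sigma,\tau)$ and $h(q')\le(\sigma,\tau)$. No $y\in\mathcal F$ has $h(y)<(\sigma,\tau)$, since this would imply $\lfloor y_I\rfloor<\lfloor q_I\rfloor$ and $\lfloor y_J\rfloor<\lfloor q'_J\rfloor$, and hence $y<q\vee q'$. Therefore $h(q),h(q')\in W$.

The first entry of $h(q)$ is $\sigma$, so it determines $\lfloor q_I\rfloor$. The second entry determines $\lfloor q_j\rfloor$ once we specify an index $j\in J$ at which the maximum is attained. By (2) with $d=|J|-1\ge1$, there are $O(|W|K^{|J|-2})=O(K^{|J|-1})$ candidates for $q$. Symmetrically, there are $O(K^{|I|-1})$ candidates for $q'$. The product is $O(K^{m-2})$. □

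### 3.2 Encoding local upper bounds by neighbors

The following argument removes two coordinates at a time. It adapts the induction of Boissonnat et al. [1] for unions of cubes.

**Lemma 3.3** *Let $\mathcal F$ be in general position, and let $T$ be the number of tuples $(q^1,\dots,q^t)$ of pairwise neighbors with $0\le t\le r$. Then $|\operatorname{lub}(\mathcal F)|\le2^mm^rT$.*

*Proof* For $p\in\operatorname{lub}(\mathcal F)$ let $B_0=\{j\mid p_j<\overline z_j\}$, and choose defining points $u^j$, $j\in B_0$. They are distinct by (1). Put $\mathcal F_0=\mathcal F$ and $t=\lfloor|B_0|/2\rfloor$. For $\nu=1,\dots,t$ let $j_\nu=\min B_{\nu-1}$, let $i_\nu$ maximize $u^i_{j_\nu}$ over $i\in B_{\nu-1}\setminus\{j_\nu\}$, and put

$$q^\nu=u^{i_\nu},\qquad B_\nu=B_{\nu-1}\setminus\{i_\nu,j_\nu\},\qquad \mathcal F_\nu=\{q\in\mathcal F_{\nu-1}\mid q_{i_\nu}<q^\nu_{i_\nu},\ q_{j_\nu}<q^\nu_{j_\nu}\}.$$

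The points $q^\nu$ lie below $p$ and are thus pairwise neighbors. It remains to recover $p$ from the code $(B_0,i_1,\dots,i_t,q^1,\dots,q^t)$, which determines all $j_\nu$, $B_\nu$ and $\mathcal F_\nu$.

By (1), the choice of the indices $i_\nu$ and general position, we have $u^j\in\mathcal F_\nu$ for all $j\in B_\nu$. Moreover, each $q\in\mathcal F_\nu$ satisfies $q_i<p_i$ for all $i\notin B_\nu$. Since $p$ is free, this yields

$$p_j=\min\{q_j\mid q\in\mathcal F_\nu,\ q_i<p_i\text{ for all }i\in B_\nu\setminus\{j\}\},\qquad j\in B_\nu. \tag{3}$$

As $|B_t|\le1$, formula (3) determines $p$ on $B_t$. If $p$ is known on $B_\nu$, then $p_{i_\nu}=q^\nu_{i_\nu}$, and (3) for $\nu-1$ gives $p_{j_\nu}$. Hence $p$ is determined on $B_0$. Elsewhere it coincides with $\overline z$. □

**Theorem 3.4** *For $m\ge4$, every grid stable set satisfies $|\operatorname{lub}(\mathcal F)|=O(K^{(m-2)r})$.*

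*Proof* First let $\mathcal F$ be in general position. For $t\ge2$ we choose $(q^1,q^2)$ by Lemma 3.2 and the other points among the neighbors of $q^1$ by Lemma 3.1. This gives $O(K^{(m-2)t})$ tuples. For $t\le1$ there are $O(K^{m-1})$ tuples, and $m-1\le(m-2)r$. Lemma 3.3 yields the assertion.

Otherwise we slightly increase the coordinates of the points to reach general position without changing their integer parts. Each $p\in\operatorname{lub}(\mathcal F)$ stays free. For distinct $p,\tilde p\in\operatorname{lub}(\mathcal F)$ the point $p\vee\tilde p$ is not free, by maximality, and this persists under a sufficiently small perturbation. Hence $p$ and $\tilde p$ lie below different local upper bounds of the perturbed set, so the number of local upper bounds does not decrease. □

## 4 Lower bounding the number of local upper bounds

For $i\in[r]$ we call $(y_{2i-1},y_{2i})$ the *$i$th pair* of $y\in\mathbb R^m$. Staircases in different pairs produce a product of local upper bounds, as in the classical extremal examples (cf. [8,9]). We need a version which tolerates additional points.

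**Lemma 4.1** *Let $\mathcal F\subseteq\operatorname{int}Z$ be finite, let $b\in\mathbb R^r$, and let $V_1,\dots,V_r\subseteq[0,1]$ be nonempty. Assume the following.*

*(i) Each $q\in\mathcal F$ satisfies $q_{2i-1}+q_{2i}\ge2b_i$ for some $i\in[r]$.*

*(ii) For all $i\in[r]$ and $v\in V_i$, some $q\in\mathcal F$ has the $i$th pair $(b_i+v,b_i-v)$, while for each $l\ne i$ both entries of its $l$th pair are less than $b_l-1$.*

*Then $|\operatorname{lub}(\mathcal F)|\ge2^{-r}\prod_{i=1}^r|V_i|$.*

*Proof* For $(v_1,\dots,v_r)\in\prod_iV_i$ consider the test point with the pairs $(b_i+v_i,b_i-v_i)$ and, if $m$ is odd, with last coordinate $\overline z_m$. It lies in $Z$ by (ii) and is free by (i). Hence it lies below a local upper bound.

Suppose that the test points below one $p\in\operatorname{lub}(\mathcal F)$ use three values $v<v'<v''$ from the same $V_i$. Then

$$p_{2i-1}\ge b_i+v''>b_i+v',\qquad p_{2i}\ge b_i-v>b_i-v'.$$

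For $l\ne i$ the entries of the $l$th pair of $p$ are at least $b_l-1$, and $p_m=\overline z_m$ if $m$ is odd. The point $q$ associated with $v'$ in (ii) thus satisfies $q<p$, a contradiction. Consequently at most $2^r$ test points lie below $p$. □

A staircase of accuracy $\varepsilon$ normally needs only $O(1/\varepsilon)$ steps. We now use the other $m-2$ coordinates to force $\Omega(\varepsilon^{-(m-2)})$ steps. Let $m\ge4$. For $c=(t,u)\in[0,1]\times[0,1]^{m-3}$ let $y^i(c)\in[0,4]^m$ have the $i$th pair $(3+t,3-t)$, and let its remaining coordinates be, in order,

$$u_1,\ \dots,\ u_{m-3},\ 1-\frac{u_1+\dots+u_{m-3}}{m-3}.$$

For $C\subseteq[0,1]^{m-2}$ put $Y_C=\bigcup_{i=1}^ry^i(C)$.

**Lemma 4.2** *Let $C$ be compact, and let its points have pairwise different first coordinates. Let $Y=Y_C$, $0<\varepsilon\le1$ and $Y+\varepsilon e\subseteq Z$. If $C$ contains an $\varepsilon$-dense subset of $[0,\rho]^{m-2}$, then*

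$$\lambda(\varepsilon)\ge2^{-r}\Big(\frac{\rho}{4m\varepsilon}\Big)^{(m-2)r}.$$

*Proof* Let $(LB,\mathcal F)$ be an $\varepsilon$-certificate and put $C_i=\{c\in C\mid y^i(c)\in\mathcal F\}$. Given $i$ and $c=(t,u)\in C$, Lemma 2.2 provides $l$ and $c'=(t',u')\in C_l$ with $y^l(c')<y^i(c)+\varepsilon e$. For $l\ne i$, coordinate $2l-1$ would give $3<1+\varepsilon$. Hence $l=i$, and

$$|t-t'|<\varepsilon,\qquad u'<u+\varepsilon e,\qquad\sum_j(u_j-u'_j)<(m-3)\varepsilon.$$

This implies $\|c-c'\|\le(2m-7)\varepsilon$. The cubes of edge length $4m\varepsilon$ centered at the points of $C_i$ therefore cover $[0,\rho]^{m-2}$, so that $|C_i|\ge(\rho/(4m\varepsilon))^{m-2}$. The set $V_i$ of first coordinates of $C_i$ has the same cardinality. Now Lemma 4.1 applies with $b=3e$. □

**Theorem 4.3** *Let $m\ge4$ and $\gamma=(m-2)\lfloor m/2\rfloor$. There are constants $c_m,c'_m>0$ with the following properties.*

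*(a) Every problem with $Y\subseteq[0,1]^m$ satisfies $\lambda(\varepsilon)\le c'_m\varepsilon^{-\gamma}$ for $0<\varepsilon\le1$.*

*(b) For every $0<\varepsilon\le1/4$, some problem with $Y\subseteq[0,1]^m$ and $Z=[-1,2]^m$ satisfies $\lambda(\varepsilon)\ge c_m\varepsilon^{-\gamma}$.*

*(c) Let $\omega$ be any positive function with $\omega(\varepsilon)\to0$ for $\varepsilon\to0$. Then a single problem with $X=[0,1]^m$, $f(x)=x$ and one $C^\infty$ constraint satisfies $\lambda(\varepsilon)\ge\omega(\varepsilon)\varepsilon^{-\gamma}$ for all sufficiently small $\varepsilon$.*

*Proof* For (a) let $\delta=\varepsilon/2$. Form $\mathcal F$ by choosing one $y\in Y$ for each minimal element of the finite set $\{\lfloor y/\delta\rfloor\mid y\in Y\}$. Lemma 2.2(b) applies to $\mathcal F$, and $\mathcal F/\delta$ is grid stable with $K=\lfloor1/\delta\rfloor+1$. Theorem 3.4 gives the bound.

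Every closed subset of $\mathbb R^m$ is the zero set of a nonnegative $C^\infty$ function. We may thus take $f(x)=x$ and $M=Y_C/4$, and apply Lemma 4.2 to $Y_C$ with the box $4Z$ and the tolerance $4\varepsilon$. For (b) let $C$ be a finite $4\varepsilon$-dense subset of $[0,1]^{m-2}$ with different first coordinates. This gives the assertion with $c_m=2^{-r}(16m)^{-\gamma}$.

For (c) choose a null sequence $1/4\ge\eta_0>\eta_1>\dots$ with $\omega(\varepsilon)\le c_m2^{-\nu\gamma}$ for all $\nu\ge1$ and $\varepsilon\le\eta_{\nu-1}$. Successively choose finite $4\eta_\nu$-dense subsets $C^\nu$ of $[0,2^{-\nu}]^{m-2}$ such that all first coordinates which occur are nonzero and different. Then $C=\{0\}\cup\bigcup_{\nu\ge1}C^\nu$ is compact. For small $\varepsilon$ with $\eta_\nu\le\varepsilon\le\eta_{\nu-1}$, Lemma 4.2 yields $\lambda(\varepsilon)\ge c_m2^{-\nu\gamma}\varepsilon^{-\gamma}\ge\omega(\varepsilon)\varepsilon^{-\gamma}$. □

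## 5 Lower bounds for analytic and polynomial problems

The preceding construction prevents equal values of $t$ by means of an irregular set $C$. An analytic function of several variables has large level sets, so one may hope to place $\mathcal F$ on few of them. We show that this cannot be done for many functions simultaneously.

### 5.1 A family of test problems

Let $m=2r$, $L\in\mathbb N$ and $\Delta_L=\{\ell\in\mathbb Z^r_+\mid\sum_i\ell_i=L\}$. Let $\varphi:[0,1]^d\to[0,1]^r$ be continuous and satisfy, for some $\kappa>0$,

$$\|x-x'\|\le\kappa\|\varphi(x)-\varphi(x')\|\quad\text{for all }x,x'\in[0,1]^d. \tag{4}$$

We consider the problem $TP(\varphi,L)$ given by

$$\min_{x,\ell}\ \big(3\ell_i+\varphi_i(x),\ 3\ell_i-\varphi_i(x)\big)_{i\in[r]}\quad\text{s.t.}\quad x\in[0,1]^d,\ \ell\in\Delta_L.$$

It has the form (MOP) with $X=[0,1]^d\times[0,L]^r$ and the polynomial constraint

$$\Big(\sum_{i=1}^r\ell_i-L\Big)^2+\sum_{i=1}^r\prod_{j=0}^L(\ell_i-j)^2\le0.$$

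**Lemma 5.1** *Let $0<\varepsilon\le1$ and $Y+\varepsilon e\subseteq Z$. For an $\varepsilon$-certificate of $TP(\varphi,L)$ put $P_\ell=\{x\in[0,1]^d\mid f(x,\ell)\in\mathcal F\}$. Then, for every $\ell\in\Delta_L$, the set $\varphi(P_\ell)$ is $\varepsilon$-dense in $\varphi([0,1]^d)$, and $P_\ell$ is finite with $|P_\ell|\ge(2\kappa\varepsilon)^{-d}$. Moreover,*

$$|\operatorname{lub}(\mathcal F)|\ge2^{-r}\prod_{i=1}^r|\varphi_i(P_{\beta+e_i})|\quad\text{for all }\beta\in\Delta_{L-1}. \tag{5}$$

*Proof* For feasible $(x,\ell)$, Lemma 2.2 gives some $f(x',\ell')\in\mathcal F$ with $f(x',\ell')<f(x,\ell)+\varepsilon e$. Adding the entries of each pair yields $6\ell'_i<6\ell_i+2\varepsilon$. Hence $\ell'\le\ell$, and thus $\ell'=\ell$. It follows that $\|\varphi(x')-\varphi(x)\|<\varepsilon$. By (4), $P_\ell$ is finite and $\kappa\varepsilon$-dense in $[0,1]^d$, which gives the bound on $|P_\ell|$.

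For (5) we use Lemma 4.1 with $b=3(\beta+e)$ and $V_i=\varphi_i(P_{\beta+e_i})$. Condition (i) holds because every $\ell\in\Delta_L$ has some entry $\ell_i\ge\beta_i+1$. Condition (ii) holds because, for $l\ne i$, the entries of the $l$th pair of $f(x,\beta+e_i)$ are at most $3\beta_l+1<b_l-1$. □

### 5.2 Analytic objective functions

We use the standard parametric transversality argument, applied to all finite sets at once.

**Lemma 5.2** *For $1\le d\le r$ there is a real analytic map $\varphi:\mathbb R^d\to\mathbb R^r$ such that each $\varphi_i([0,1]^d)$ is a subinterval of $[0,1]$ of length at least $1/6$, condition (4) holds with $\kappa=6$, and every finite $P\subseteq[0,1]^d$ satisfies*

$$\sum_{i=1}^r\big(|P|-|\varphi_i(P)|\big)\le d\,|P|. \tag{6}$$

*Proof* With independent coefficients $\xi_{i,\mu}$, uniformly distributed in $[-1,1]$, put

$$\varphi_i(x)=\frac{1+x_{\min\{i,d\}}}3+\frac{\exp(-d)}{6d}\sum_{\mu\in\mathbb Z^d_+}\xi_{i,\mu}\frac{x^\mu}{\mu!}.$$

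On $[0,1]^d$ the second term and its first partial derivatives are bounded by $1/(6d)$ in absolute value. This implies all assertions except (6), which we show to hold almost surely.

Fix $N$ and $r$ partitions of $[N]$, with $D_1,\dots,D_r$ classes, such that $E=\sum_i(N-D_i)>dN$. Condition on all coefficients with $|\mu|\ge N$, and collect the others in a vector $\xi\in\mathbb R^T$. For distinct points $x^1,\dots,x^N\in\mathbb R^d$, require that $a\mapsto\varphi_i(x^a)$ is constant on each class of the $i$th partition, for every $i$. Comparing each index with one representative of its class gives $E$ smooth equations in $(x^1,\dots,x^N,\xi)$.

Polynomials of degree less than $N$ interpolate arbitrary values at $N$ distinct points. Hence the derivative of this system with respect to $\xi$ is surjective, and its solutions form a manifold of dimension $dN+T-E<T$. The projection of this manifold to $\mathbb R^T$ has measure zero. Every violation of (6) solves one of these countably many systems, which proves the claim. □

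**Theorem 5.3** *Let $m=2r$ and $1\le d\le r$, and let $\varphi$ be as in Lemma 5.2. Then the real analytic problem $TP(\varphi,dr)$ satisfies*

$$\lambda(\varepsilon)=\Omega\big(\varepsilon^{-d(r-d+1)}\big)\quad\text{for }\varepsilon\to0.$$

*For $d=\lceil r/2\rceil$ the exponent equals $\lfloor(m+2)^2/16\rfloor$. It exceeds $m-1$ for all even $m\ge12$.*

*Proof* Let $L=dr$ and consider an $\varepsilon$-certificate for small $\varepsilon$. Call $(\ell,i)$ *exceptional* if $|\varphi_i(P_\ell)|<|P_\ell|/(d+1)$. By (6), each $\ell$ belongs to at most $d$ exceptional pairs. The map $(\beta,i)\mapsto(\beta+e_i,i)$ is injective. Hence, for some $\beta\in\Delta_{L-1}$, the number of exceptional pairs $(\beta+e_i,i)$ is at most

$$d\,\frac{|\Delta_L|}{|\Delta_{L-1}|}=d\,\frac{L+r-1}{L}<d+1.$$

For this $\beta$, at least $r-d$ factors in (5) are at least $(12\varepsilon)^{-d}/(d+1)$. Every factor counts an $\varepsilon$-dense subset of an interval of length at least $1/6$, and is thus at least $(12\varepsilon)^{-1}$. Multiplying these bounds proves the theorem. □

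### 5.3 Polynomial objective functions

Polynomials of fixed degree have too few coefficients for the proof of Lemma 5.2. Instead we use the Szemerédi–Trotter theorem [12], by which $a$ points and $b$ lines in the real plane have $O((ab)^{2/3}+a+b)$ incidences. For $\theta\in\{0,1,2,3\}$ define

$$\pi_\theta:\mathbb R^3\to\mathbb R^2,\qquad\pi_\theta(x)=\big(x_2+\theta x_1,\ x_3+x_1(x_2+\theta x_1)\big).$$

Up to a choice of coordinates these are vertical projections of the Heisenberg group, whose connection with incidences is used in [7]. The idea of iterating an incidence bound comes from the construction of condensers [14].

**Lemma 5.4** *Every finite $P\subseteq\mathbb R^3$ satisfies $|P|^3=O\big(\prod_{\theta=0}^3|\pi_\theta(P)|\big)$.*

*Proof* Let $P\ne\emptyset$, and let $a=|\pi_\theta(P)|\le b=|\pi_{\theta'}(P)|$ be the two smallest of the four cardinalities. Put $\sigma=\theta'-\theta\ne0$. The images $(u,v)=\pi_\theta(x)$ and $(u',v')=\pi_{\theta'}(x)$ determine $x$ by

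$$x_1=(u'-u)/\sigma,\qquad x_2=u-\theta x_1,\qquad x_3=v-x_1u. \tag{7}$$

They also satisfy $\sigma(v'-v)=(u'-u)^2$. This means that the point $(u',\sigma v'-u'^2)$ lies on the line with slope $-2u$ and intercept $\sigma v+u^2$. By (7), different $x\in P$ give different incidences, so that $|P|=O((ab)^{2/3}+b)$. Both $(ab)^2$ and $b^3$ are at most the product of the four cardinalities. □

Let $\Pi_\theta:\mathbb R^{3t}\to\mathbb R^{2t}$ apply $\pi_\theta$ to each of $t$ blocks, and let $H$ denote the Shannon entropy.

**Lemma 5.5** *Let $\zeta$ be a discrete random vector in $\mathbb R^{3t}$ whose values all have probability at least $1/N$. Then, with an absolute implied constant,*

$$\sum_{\theta=0}^3H(\Pi_\theta\zeta)\ge3H(\zeta)-O\big(t\log(2+\log N)\big).$$

*Proof* First let $t=1$. For $x$ in the support of $\zeta$ put $T_\theta(x)=\lfloor-\log\Pr[\pi_\theta\zeta=\pi_\theta x]\rfloor$. Then $\mathbb E\,T_\theta(\zeta)\le H(\pi_\theta\zeta)$, and $T=(T_0,\dots,T_3)$ takes at most $(1+\log N)^4$ values. Each level set $P$ of $T$ satisfies $|\pi_\theta(P)|\le2^{T_\theta+1}$, so Lemma 5.4 gives $3\log|P|\le\sum_\theta T_\theta+O(1)$. Therefore

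$$3H(\zeta)=3H(T)+3H(\zeta\mid T)\le12\log(1+\log N)+\sum_\theta H(\pi_\theta\zeta)+O(1).$$

For general $t$ let $\zeta^1,\dots,\zeta^t$ be the blocks of $\zeta$. The chain rule and monotonicity under conditioning give

$$H(\Pi_\theta\zeta)\ge\sum_{\nu=1}^tH(\pi_\theta\zeta^\nu\mid\zeta^1,\dots,\zeta^{\nu-1}).$$

All nonzero conditional probabilities of $\zeta^\nu$ are again at least $1/N$. We apply the case $t=1$ to each conditional distribution, average, and sum over $\nu$. The chain rule for $H(\zeta)$ completes the proof. □

**Theorem 5.6** *Let $k\in\mathbb N$, $m=2\cdot8^k$ and $0<\gamma<9^k$. There is a problem with $m$ polynomial objective functions and one polynomial constraint, all with rational coefficients, such that $\lambda(\varepsilon)\ge\varepsilon^{-\gamma}$ for all sufficiently small $\varepsilon$.*

*Proof* Let $d=3^k$. Each of the $4^k$ compositions $\Pi_{\theta_k}\circ\dots\circ\Pi_{\theta_1}$ maps $\mathbb R^d$ to $\mathbb R^{2^k}$. Let $\varphi$ consist of all their $r=8^k$ components, rescaled by invertible rational affine maps so that $\varphi([0,1]^d)\subseteq[0,1]^r$. Repeated use of (7) expresses $x$ as a polynomial function of $\varphi(x)$. This function is Lipschitz on $[0,1]^r$, so (4) holds.

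Let $\zeta$ be uniformly distributed on a nonempty finite set $P\subseteq[0,1]^d$. Applying Lemma 5.5 on all $k$ levels shows that the entropies of the $4^k$ images of $\zeta$ sum to at least $3^k\log|P|-O(\log(2+\log|P|))$. By subadditivity of the entropy, the same lower bound holds for $\sum_i\log|\varphi_i(P)|$. Lemma 5.1 thus yields

$$\sum_{i=1}^r\log|\varphi_i(P_\ell)|\ge(9^k-o(1))\log(1/\varepsilon)$$

for $\varepsilon\to0$, uniformly in $\ell\in\Delta_L$ and in the certificate.

Now sum $\log|\varphi_i(P_{\beta+e_i})|$ over all $\beta\in\Delta_{L-1}$ and $i\in[r]$. The terms are nonnegative, and they include all pairs $(\ell,i)$ with $\ell\ge e$. There are $|\Delta_{L-r}|$ such vectors $\ell$. Averaging the logarithm of (5) over $\beta$ therefore gives

$$\log\lambda(\varepsilon)\ge\frac{|\Delta_{L-r}|}{|\Delta_{L-1}|}\,(9^k-o(1))\log(1/\varepsilon)-r.$$

The quotient tends to one for $L\to\infty$, so a sufficiently large fixed $L$ proves the assertion. □

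Since $9^k>(m/2)^{1.05}$, no exponent which is linear in $m$ is valid for all polynomial problems. The dimensions involved are large, as $9^k$ exceeds $m-1$ only from $k=6$ on.

## 6 Rounding the provisional nondominated set

The lower bounds disappear if the local upper bounds are generated by rounded points, which need not be attainable. This is an elementary use of the grids from [10,11].

**Proposition 6.1** *Let $Y\subseteq[0,1]^m$, $Z=[-1,2]^m$ and $\delta=1/K$ with $K\in\mathbb N$. For a finite set $\mathcal F\subseteq Y$ put $\mathcal F^\delta=\{\delta\lceil q/\delta\rceil\mid q\in\mathcal F\}$. Then $\operatorname{lub}(\mathcal F^\delta)$ is an upper bounding set with at most $m(K+2)^{m-1}$ elements, and every lower bounding set satisfies*

$$w(LB,\operatorname{lub}(\mathcal F))\le w(LB,\operatorname{lub}(\mathcal F^\delta))\le w(LB,\operatorname{lub}(\mathcal F))+\delta.$$

*Proof* Points which are free for $\mathcal F$, including those of $Y_N$, are free for $\mathcal F^\delta$. This gives the upper bounding property and the first inequality. By (1), the coordinates of the local upper bounds of $\mathcal F^\delta$ lie in $\{0,\delta,\dots,1\}\cup\{2\}$. After relabeling these values in increasing order, Lemma 2.3 gives the cardinality bound. Finally, for $p\in\operatorname{lub}(\mathcal F^\delta)$ the point $p-\delta e$ is free for $\mathcal F$ and thus lies below some $p'\in\operatorname{lub}(\mathcal F)$. If $a\in LB$ and $s(a,p)>\delta$, then $a\le p'$ and $s(a,p')\ge s(a,p)-\delta$. □

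The order $\varepsilon^{-(m-1)}$ cannot be improved by any kind of upper bounding set. To see this, let $Y=\{y\ge0\mid\sum_jy_j=1\}$ and $w(LB,UB)<\varepsilon\le1/(2m)$. Each $y\in Y$ with $y\ge e/(2m)$ lies below some $p\in UB$. The nonnegative vector $p-\varepsilon e$ lies above no point of $Y$, so $\sum_jp_j<1+m\varepsilon$ and $\|p-y\|<m\varepsilon$. Comparing $(m-1)$-dimensional volumes gives $|UB|=\Omega(\varepsilon^{-(m-1)})$.

## 7 Final remarks

The results separate two ways of improving the upper bounding step of [4] for $m\ge4$. A better selection of attainable points can reduce the worst-case exponent to $(m-2)\lfloor m/2\rfloor$ and no further, and one point per minimal grid cell achieves this. Rounding reduces the exponent to the optimal value $m-1$. By the first inequality in Proposition 6.1, a termination test with the rounded points still yields an $\varepsilon$-certificate for the original ones. These may therefore be returned as $\varepsilon$-nondominated points without ever forming their own local upper bounds.

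Our bounds concern the size of the enclosure and do not estimate the number of branching steps. We have not determined the exact exponents for fixed analytic or fixed polynomial problems, which lie between the values from Sect. 5 and $(m-2)\lfloor m/2\rfloor$. We also leave open whether a convex problem can force an exponent larger than $m-1$.

## References

1. Boissonnat, J.-D., Sharir, M., Tagansky, B., Yvinec, M.: Voronoi diagrams in higher dimensions under certain polyhedral distance functions. Discrete Comput. Geom. **19**, 485–519 (1998)
2. Dächert, K., Klamroth, K.: A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. J. Glob. Optim. **61**, 643–676 (2015)
3. Eichfelder, G., Hoff, D.: Existence and uniqueness of local bound sets in multiobjective optimization. arXiv:2612.38536 (2026)
4. Eichfelder, G., Kirst, P., Meng, L., Stein, O.: A general branch-and-bound framework for continuous global multiobjective optimization. J. Glob. Optim. **80**, 195–227 (2021)
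5. Eichfelder, G., Stein, O., Warnow, L.: A solver for multiobjective mixed-integer convex and nonconvex optimization. J. Optim. Theory Appl. (2023). https://doi.org/10.1007/s10957-023-02285-2
6. Erickson, J.: Dense point sets have sparse Delaunay triangulations. Discrete Comput. Geom. **33**, 83–115 (2005)
7. Fässler, K., Orponen, T., Pinamonti, A.: Planar incidences and geometric inequalities in the Heisenberg group. arXiv:2003.05862 (2020)
8. Kaplan, H., Rubin, N., Sharir, M., Verbin, E.: Efficient colored orthogonal range counting. SIAM J. Comput. **38**, 982–1011 (2008)
9. Klamroth, K., Lacour, R., Vanderpooten, D.: On the representation of the search region in multi-objective optimization. Eur. J. Oper. Res. **245**, 767–778 (2015)
10. Laumanns, M., Thiele, L., Deb, K., Zitzler, E.: Combining convergence and diversity in evolutionary multiobjective optimization. Evol. Comput. **10**, 263–282 (2002)
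11. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proceedings of the 41st Annual Symposium on Foundations of Computer Science, pp. 86–92 (2000)
12. Szemerédi, E., Trotter, W.T.: Extremal problems in discrete geometry. Combinatorica **3**, 381–392 (1983)
13. Warnow, L.: A common quality theory for approximations of the nondominated set in multi-objective optimization. arXiv:2612.38840 (2026)
14. Zuckerman, D.: Linear degree extractors and the inapproximability of max clique and chromatic number. Theory Comput. **3**, 103–128 (2007)
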